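# Doubly Robust Off-Policy Evaluation with Large Action Spaces and an Unknown Embedding Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Off-Policy Evaluation (OPE) in contextual bandits with many actions and logged action embeddings. The Marginalized Doubly Robust (MDR) estimator of Shimizu and Forastiere (2023) is unbiased if the embedding mediates the effect of the action or if the reward model is correct. Computing it requires the true embedding distribution, which is unknown. We propose *Pooled MDR (PMDR)*, which is exactly unbiased under strictly weaker assumptions. It keeps the unbiasedness guarantee of MDR and, under common support, tolerates an arbitrary context-free multiplicative error in the embedding model. We bound its distance from the ideal MDR in finite samples. For unknown context-free embedding distributions, we also determine the minimax mean squared error up to universal constants. With $K$ actions, $L$ embedding values, bounded marginal weights and well-spread logging, order $\sqrt{KL}$ samples are necessary and sufficient, even when most actions never appear in the log.

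## 1. Introduction

Recommender systems and other personalized services often need to assess a new policy from data logged by an old one. With many actions, importance weighting has a large variance. Saito and Joachims (2022) therefore weight by an *embedding* of the action, such as its category or price, in their Marginalized Inverse Propensity Scoring (MIPS) estimator. Shimizu and Forastiere (2023) add a reward model and prove that the resulting MDR estimator is doubly robust. In both papers the embedding distribution is unknown, yet the unbiasedness and variance reduction theorems concern estimators computed from it. Estimated weights introduce an error that these theorems do not control, and the difficulty is greatest when there are few samples per action.

We remove this requirement by letting each sample borrow actions and embeddings from the rest of the log. The resulting estimator is exactly unbiased under strictly weaker assumptions than MDR (Proposition 4.2). Its bias and variance stay close to those of the ideal MDR (Propositions 4.3 and 4.5). We then find the minimax cost of not knowing a context-free embedding distribution, including its logarithmic factor (Theorem 4.6). A synthetic example shows that the extra variance of our estimator is unavoidable, and that some restriction on the embedding distribution is necessary (Proposition 5.1).

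## 2. Background

The logged data $\mathcal D=\{(x_i,a_i,e_i,r_i)\}_{i=1}^n$ are independent draws from
$$p(x)\,\pi_b(a|x)\,p(e|x,a)\,p(r|x,a,e).$$
The context space is arbitrary. There are $K$ actions and $L$ embedding values, and $r\in[0,1]$. The behavior policy $\pi_b$ and the evaluation policy $\pi_e$ are known. The other distributions are not.

Write $z=(a,e)$ and $q(x,z)=\mathbb E[r|x,a,e]$, and let $\mathbb E_x$ denote expectation over $p(x)$. We estimate
$$V=\mathbb E_x\sum_{a,e}\pi_e(a|x)p(e|x,a)q(x,z)$$
and measure accuracy by $\mathrm{MSE}(\hat V)=\mathbb E(\hat V-V)^2$.

A reward model $\hat q(x,z)\in[0,1]$ is fixed independently of $\mathcal D$, and $\Delta=q-\hat q$ is its error. Variance is denoted by $\mathbb V$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. A ratio with zero denominator is zero unless stated otherwise.

## 3. Existing Estimators

### 3.1 Inverse Propensity Scoring and Doubly Robust

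IPS (Horvitz and Thompson, 1952) multiplies rewards by $w(x,a)=\pi_e(a|x)/\pi_b(a|x)$. DR (Dudík et al., 2014) applies the same weight to the residuals of a reward model. Both are unbiased under the following condition.

**Assumption 3.1 (Common Support).** $\pi_e(a|x)>0$ implies $\pi_b(a|x)>0$.

Their variance typically grows linearly in $K$. Without further structure this cannot be avoided (Wang et al., 2017).

### 3.2 Marginalized Doubly Robust

Let $p(e|x,\pi)=\sum_a\pi(a|x)p(e|x,a)$ and $w(x,e)=p(e|x,\pi_e)/p(e|x,\pi_b)$. MDR is
$$\hat V_{\rm MDR}=\frac1n\sum_{i=1}^n\Big\{\sum_{a,e}\pi_e(a|x_i)p(e|x_i,a)\hat q(x_i,z)+w(x_i,e_i)\big(r_i-\hat q(x_i,z_i)\big)\Big\},\tag{1}$$
and MIPS is the case $\hat q=0$. Both terms of (1) use the true $p(e|x,a)$.

**Assumption 3.2 (No Direct Effect).** $a$ and $r$ are independent given $(x,e)$.

**Assumption 3.3 (Common Embedding Support).** $p(e|x,\pi_e)>0$ implies $p(e|x,\pi_b)>0$.

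Shimizu and Forastiere (2023) prove that MDR is unbiased if $\Delta=0$, or if Assumptions 3.2 and 3.3 hold. In the second case their proof takes $\hat q$ not to depend on $a$. They also derive a bias formula and, in the second case with common support, the identity
$$n\big(\mathbb V[\hat V_{\rm MIPS}]-\mathbb V[\hat V_{\rm MDR}]\big)=\mathbb E_x\big[\mathbb V[w(x,e)q\,|\,x]-\mathbb V[w(x,e)\Delta\,|\,x]\big].\tag{2}$$

For known action clusters, Saito et al. (2023) replace no direct effect by the following condition. It holds in both of the cases above.

**Assumption 3.4 (Local Correctness).** $\Delta(x,a,e)$ does not depend on $a$.

### 3.3 Estimators with Learned Weights

Saito and Joachims (2022) and Taufiq et al. (2023) learn marginal weights by regression, and their bias formulas contain the regression error. Cief et al. (2024) and Chandak et al. (2025) learn the embedding itself. Double reinforcement learning (Kallus and Uehara, 2020) allows unknown transitions, but applied here it retains the weight $w(x,a)$. We know of no earlier minimax rate for an unknown distribution of logged embeddings.

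The closest minimax results concern bandits with an unknown behavior policy (Ma et al., 2022) and treatment effects with a discrete covariate (Zeng et al., 2024; Tan and Syrgkanis, 2026). Like them, we use polynomial approximation and moment matching in the manner of Wu and Yang (2016, 2019). In our problem contexts need not repeat, and the probabilities to be inverted are overlapping mixtures of $K$ unknown distributions.

## 4. Proposed Estimator

### 4.1 Pooled Marginalized Doubly Robust

Fix a working model $\hat p(e|x,a)$. Without prior knowledge, take $\hat p=1/L$. Put $b(z|x)=\pi_b(a|x)\hat p(e|x,a)$.

Let $n\ge3$ and read indices modulo $n$. The *pool* of sample $i$ is $I_i=\{1,\dots,n\}\setminus\{i+1\}$. For $j\in I_i$ define
$$u_{ij}=\frac{b(z_j|x_i)}{b(z_j|x_j)}\quad(j\ne i),\qquad u_{ii}=\frac{b(z_i|x_i)}{b(z_i|x_{i+1})},\qquad \gamma_{ij}=\frac{u_{ij}}{\sum_{k\in I_i}u_{ik}}.$$
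If $b(z_i|x_{i+1})=0$, set $\gamma_{ij}=\mathbb I\{j=i\}$ instead. With $\gamma_i(e)=\sum_{j\in I_i}\gamma_{ij}\mathbb I\{e_j=e\}$, let
$$\hat m_i=\sum_{j\in I_i}\gamma_{ij}\,w(x_i,a_j)\,\hat q(x_i,z_j),\qquad \hat w_i=\sum_{j\in I_i:\,e_j=e_i}\frac{\gamma_{ij}}{\gamma_i(e_i)}\,w(x_i,a_j).$$
The **Pooled Marginalized Doubly Robust** estimator is
$$\hat V_{\rm PMDR}=\frac1n\sum_{i=1}^n\Big\{\hat m_i+\hat w_i\big(r_i-\hat q(x_i,z_i)\big)\Big\}+\hat V^0 .$$
Here $\hat V^0$ is formula (1) with $p$ replaced by $\hat p$ and $\pi_e$ replaced by its unsupported part $\pi_e^0=\pi_e\mathbb I\{\pi_b=0\}$. It vanishes under common support. The remaining terms take $O(n^2)$ operations.

The weights $\gamma_{ij}$ make the log resemble a sample collected at context $x_i$. Because $u_{ii}$ uses the spare context $x_{i+1}$, they are also the exact conditional probabilities that each pool member is the one generated at $x_i$. This uses the known fact that self-normalized importance sampling is unbiased when one pool member comes from the target distribution (Andrieu et al., 2010; Lee et al., 2014, Section 6.3).

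### 4.2 Theoretical Analysis

**Assumption 4.1 (Context-Free Model Error).** $p(e|x,a)=\hat p(e|x,a)\beta(a,e)$ for some unknown function $\beta\ge0$.

This holds when $\hat p=p$, as MDR requires. With $\hat p=1/L$, it holds for *every* context-free distribution $p(e|a)$. These include the embedding distributions in the simulations of Saito and Joachims (2022) and Shimizu and Forastiere (2023).

**Proposition 4.2 (Unbiasedness of PMDR).** *Suppose that either $\Delta=0$, or Assumptions 3.3 and 3.4 hold. Then $\mathbb E\hat V_{\rm PMDR}=V$ for every $n\ge3$ in each of the following cases:*

1. *$\hat p=p$;*
2. *Assumptions 3.1 and 4.1 hold.*

*The proof is in Appendix A.*

Case 1 covers every situation in the unbiasedness theorem for MDR. In case 2 the working model can be arbitrarily inaccurate. For example, suppose that common support and no direct effect hold and that the embedding distribution is context-free. Then PMDR is unbiased with $\hat p=1/L$ and any $\hat q(x,e)$, so neither model has to be correct.

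**Proposition 4.3 (Bias of PMDR).** *Under Assumptions 3.1 and 4.1, the bias of PMDR is*
$$\mathbb E\Bigg[\sum_{\substack{j<k\text{ in }I_1\\ e_j=e_k}}\frac{\gamma_{1j}\gamma_{1k}}{\gamma_1(e_j)}\big(\Delta(x_1,z_j)-\Delta(x_1,z_k)\big)\big(w(x_1,a_k)-w(x_1,a_j)\big)\Bigg].$$
*The proof is in Appendix B.*

This is the bias formula of MDR with the pool in place of the population. No separate term for weight estimation appears.

For the variance, samples must be informative about each other's contexts.

**Assumption 4.4 (Comparable Contexts).** $b(z|x)\le\kappa\, b(z|x')$ for all $z,x,x'$.

With $\hat p=1/L$, this covers all context-free behavior policies, for which $\kappa=1$, and softmax policies with bounded scores. Define
$$B_1=\max_a\mathbb E_x[w(x,a)],\qquad B_2=\max_a\mathbb E_x[w(x,a)^2],\qquad \theta_n=\min\{1,L/n\}.$$

**Proposition 4.5 (Variance and Bias of PMDR against MDR).** *Under Assumptions 3.1, 4.1 and 4.4, for every $q$ and $\hat q$,*
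$$\mathbb V\big[\hat V_{\rm PMDR}-\hat V_{\rm MDR}\big]\lesssim\kappa^{11}\,\frac{B_1+B_2\theta_n}{n},\qquad \big|\mathbb E[\hat V_{\rm PMDR}-\hat V_{\rm MDR}]\big|\lesssim\kappa^5B_1\theta_n .$$
*The proof is in Appendix C.*

If logging is nearly uniform and $\pi_e$ spreads its choices evenly across the population, then $B_1\lesssim1$ and $B_2\lesssim K$. The number of actions therefore enters only at order $KL/n^2$.

The standard deviations of PMDR and MDR differ by at most the square root of the first bound. Whenever (2) gives a larger gap between the standard deviations of MIPS and MDR, PMDR has lower variance than MIPS *with the true weights*.

### 4.3 Minimax Rate

We now drop Assumptions 3.1 and 4.4, so that logging may even be deterministic. Let $\nu_b(a)=\mathbb E_x\pi_b(a|x)$ and $\nu_e(a)=\mathbb E_x\pi_e(a|x)$. Let $\mathcal P$ be the class of problems with no direct effect, an unknown context-free distribution $p(e|a)$, and
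$$p(e|x,\pi_e)\le C\,p(e|x,\pi_b),\qquad \pi_b(a|x)\le\frac1M,\qquad \frac1{2K}\le\nu_b(a)\le\frac2K,\qquad \nu_e(a)\le\frac CK.\tag{3}$$
The first condition quantifies Assumption 3.3. The second says that logging randomizes over at least $M$ actions in each context. The last two say that total traffic is spread over the action space. An estimator may use $\pi_b,\pi_e,C$ and $M$.

**Theorem 4.6 (Minimax Rate).** *Let $C\ge3$ and $L\ge3$, let $1\le M\le K/2$ be an integer, and suppose that $CL\ge\log^3(K/M)$. Put $\Lambda=CKL/(M(C+M))$. For every $n\ge1$,*
$$\inf_{\hat V}\sup_{\mathcal P}\mathrm{MSE}(\hat V)\asymp\min\Bigg\{1,\ \frac Cn+\frac{CKL}{n^2}+\bigg(\frac{CKL}{nM\log(2+\Lambda)}\bigg)^2\Bigg\}.\tag{4}$$
*The proof is in Appendices D and E.*

The term $C/n$ is the rate of MIPS with the true weights. The other two terms are the cost of not knowing the embedding distribution. For fixed $C$, uniformly consistent estimation is possible exactly when
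$$n\gg\sqrt{KL}+\frac{KL}{M\log(2+KL/M^2)}.$$
The threshold is $KL/\log(KL)$ when deterministic logging is allowed. It falls to $\sqrt{KL}$ once $M\gtrsim\sqrt{KL}$. The rate is attained by a second, biased estimator, which applies a polynomial correction to pooled weights.

## 5. Synthetic Example

### 5.1 Environment

We analyze one standard environment. Logging is uniform. The policy $\pi_e$ deterministically selects an action $a^*(x)$ that is uniformly distributed under $p(x)$. There is no direct effect. With $\hat p=1/L$ we have $\kappa=1$, $B_1=1$ and $B_2=K$.

### 5.2 Results

**Proposition 5.1 (Optimality of PMDR).** *In this environment, let $3\le L\le K$ and $W=\mathbb E[w(x,e)^2]$.*

1. *If the embedding distribution is context-free, then $W\le L$. For any $\hat q(x,e)$, PMDR is unbiased and has $\mathrm{MSE}\lesssim W/n+KL/n^2$.*
2. *Every estimator has $\mathrm{MSE}\gtrsim\min\{1,\,1/n+KL/n^2\}$ on some context-free instance with $W\le2$.*
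3. *If $p(e|x,a)$ is unrestricted, every estimator has $\mathrm{MSE}\gtrsim\min\{1,K/n\}$ on some instance with $W\le2$.*

*The proof is in Appendix F.*

PMDR is thus consistent once $n\gg\sqrt{KL}$, whereas IPS and DR need $n\gg K$ for noisy rewards. Part 2 shows that the term $KL/n^2$ cannot be removed. Part 3 shows that Assumption 4.1 cannot simply be dropped. Without it, no estimator improves on the worst-case rate of IPS, although the ideal MDR has error $O(1/n)$ on the same instances.

## 6. Conclusion and Future Work

The double robustness of MDR can be kept exactly without knowing the embedding distribution, provided that common support holds and the model error is context-free. For context-free distributions, Theorem 4.6 gives the statistical cost of this ignorance.

Our results concern finite embedding spaces, and we have not run experiments. The power of $\kappa$ in Proposition 4.5 is not optimized. Theorem 4.6 leaves open very uneven action marginals and the range $CL<\log^3(K/M)$.

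## Appendix A. Proof of the unbiasedness of PMDR

Assumption 4.1 holds in both cases. Hence $f(z|x):=\pi_b(a|x)p(e|x,a)$ equals $b(z|x)\beta(z)$.

Fix $i$ and condition on $x_i=x$. Put $d_i=(x_{i+1},z_i)$, and $d_j=(x_j,z_j)$ for the other $j\in I_i$. These variables are independent. With respect to $p(dx')$ times counting measure, $d_i$ has density $f_1(x',z)=f(z|x)$, and the others have density $f_0(x',z)=f(z|x')$. Let
$$h_j=f_1(d_j)\prod_{k\in I_i\setminus\{j\}}f_0(d_k).$$
The joint density is $h_i$.

On $\{h_i>0\}$ we have $h_j/\sum_kh_k=\gamma_{ij}$. Indeed, if $f_0(d_i)>0$, then $h_j$ is proportional to $f_1(d_j)/f_0(d_j)=u_{ij}$, because $\beta(z_j)>0$ cancels. Otherwise $b(z_i|x_{i+1})=0$, and only $h_i$ is nonzero.

Let $\Psi_j$ be a fixed nonnegative or integrable function of $x$, $d_j$ and the unordered pool. The function $S=\sum_j\Psi_jh_j/\sum_kh_k$ is symmetric in the pool. Permuting coordinates gives
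$$\int\Psi_ih_i=\frac1{n-1}\int\sum_j\Psi_jh_j=\frac1{n-1}\int S\sum_jh_j=\int Sh_i.$$
Therefore
$$\mathbb E\Psi_i=\mathbb E\sum_{j\in I_i}\gamma_{ij}\Psi_j.\tag{5}$$

Taking $\Psi_j=w(x_i,a_j)\hat q(x_i,z_j)$ gives
$$\mathbb E\hat m_i=\mathbb E[w(x_i,a_i)\hat q(x_i,z_i)].\tag{6}$$
Let $\hat w_i(e)$ be defined like $\hat w_i$, with $e$ in place of $e_i$. Written in terms of the $h_j$, it is symmetric in the pool. For bounded $\psi(x,e)$, two applications of (5) give
$$\begin{aligned}\mathbb E[\hat w_i\psi(x_i,e_i)]&=\mathbb E\sum_j\gamma_{ij}\hat w_i(e_j)\psi(x_i,e_j)\\&=\mathbb E\sum_k\gamma_{ik}w(x_i,a_k)\psi(x_i,e_k)=\mathbb E[w(x_i,a_i)\psi(x_i,e_i)].\end{aligned}\tag{7}$$

The weight $\hat w_i$ uses no rewards, so $\mathbb E[\hat w_i(r_i-\hat q(x_i,z_i))]=\mathbb E[\hat w_i\Delta(x_i,z_i)]$. By hypothesis $\Delta$ is a function of $(x,e)$. Equations (6) and (7) then give
$$\mathbb E[\hat V_{\rm PMDR}-\hat V^0]=\mathbb E[w(x,a)q(x,z)]=V-V^0,\qquad V^0:=\mathbb E_x\sum_{a,e}\pi_e^0(a|x)p(e|x,a)q(x,z).$$

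In case 2, $\hat V^0=V^0=0$. In case 1,
$$\mathbb E\hat V^0-V^0=-\mathbb E_x\sum_{e:\,p(e|x,\pi_b)=0}p(e|x,\pi_e^0)\Delta(x,e),$$
which vanishes if $\Delta=0$ or Assumption 3.3 holds. ∎

## Appendix B. Proof of the bias of PMDR

Write $w_j=w(x_1,a_j)$, $\Delta_j=\Delta(x_1,z_j)$ and $c_{jk}=\mathbb I\{e_j=e_k\}\gamma_{1j}\gamma_{1k}/\gamma_1(e_j)$. Note that $\sum_jc_{jk}=\gamma_{1k}$.

By (6) and cyclic symmetry, the bias is $\mathbb E[\hat w_1\Delta_1]-\mathbb E[w_1\Delta_1]$. Applying (5) to each term gives
$$\mathbb E\sum_{j,k\in I_1}c_{jk}w_k(\Delta_j-\Delta_k).$$
Pairing $(j,k)$ with $(k,j)$ yields the formula. ∎

## Appendix C. Proof of the comparison with MDR

Let $f(z)=\mathbb E_xf(z|x)$. All the distributions $f(\cdot|x)$ have the same support. On it, both $f(z|x)/f(z)$ and $u_{ij}$ lie in $[1/\kappa,\kappa]$.

Given $\mathcal Z=(z_1,\dots,z_n)$, the contexts are independent, each with density at most $\kappa$ relative to $p(x)$. Put $\bar w(a)=\mathbb E_xw(x,a)$. For all $i,k$,
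$$\mathbb E[w(x_i,a_k)|\mathcal Z]\le\kappa\bar w(a_k),\qquad \mathbb E[w(x_i,a_k)^2|\mathcal Z]\le\kappa B_2,\qquad \mathbb E\bar w(a_k)^2\le\kappa B_1.\tag{8}$$
The last bound uses $\mathbb E\bar w(a_k)\le\kappa\,\mathbb E w(x_k,a_k)=\kappa$.

Given labels $c_i=c(z_i)$ and a function $0\le\phi(x,z)\le w(x,a)$, define
$$S_i=\{k:c_k=c_i\},\qquad G_i=S_i\cap I_i,\qquad \hat\phi_i=\frac{\sum_{j\in G_i}u_{ij}\phi(x_i,z_j)}{\sum_{j\in G_i}u_{ij}},\qquad\bar\phi_i=\mathbb E[\phi(x_i,z_i)|x_i,c_i].$$
Then $\hat V_{\rm PMDR}-\hat V_{\rm MDR}$ is the sum of two statistics of the form
$$F=\frac1n\sum_iy_i(\hat\phi_i-\bar\phi_i),\qquad|y_i|\le1.$$
In the first, $c$ is constant, $\phi=w\hat q$ and $y_i=1$. In the second, $c(z)=e$, $\phi=w$ and $y_i=r_i-\hat q(x_i,z_i)$.

Since $\mathbb E[1/(1+\mathrm{Bin}(m,t))]\le1/((m+1)t)$, summing over labels gives
$$\mathbb E|S_i|^{-1}\le\mathbb E|G_i|^{-1}\le\min\{1,L/(n-1)\}\le2\theta_n.\tag{9}$$

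**Step 1: one summand.** Condition on $x_i$ and the labels in $I_i$. The variables $u_{ij}(\phi(x_i,z_j)-\bar\phi_i)$, $j\in G_i$, are then independent. Those with $j\ne i$ have mean zero, because $\mathbb E[u_{ij}\psi(z_j)|x_i]=\sum_zf(z|x_i)\psi(z)$ for every $\psi$. All cross terms therefore vanish. Since $\sum_{j\in G_i}u_{ij}\ge|G_i|/\kappa$,
$$\mathbb E(\hat\phi_i-\bar\phi_i)^2\le\kappa^4\,\mathbb E\Big[|G_i|^{-2}\sum_{j\in G_i}\big(\phi(x_i,z_j)^2+\bar\phi_i^2\big)\Big].$$
Jensen's inequality and $f(z|x,c)\le\kappa^2f(z|c)$ give $\mathbb E[\bar\phi_i^2|\mathcal Z]\le\kappa^3B_2$. By (8) and (9),
$$\mathbb E(\hat\phi_i-\bar\phi_i)^2\le4\kappa^7B_2\theta_n.\tag{10}$$

**Step 2: the average.** The Efron–Stein inequality states that $\mathbb V F\le\sum_j\mathbb E(F-F_j)^2$ whenever $F_j$ does not depend on sample $j$ (Boucheron et al., 2013, Theorem 3.1). Take
$$F_j=\frac1n\sum_{i\notin\{j-1,j\}}y_i(\hat\phi_i^{-j}-\bar\phi_i),$$
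where $\hat\phi_i^{-j}$ omits $j$ from $G_i$.

Only summands with $i\in S_j$ are changed by this omission. Put $N=|S_j|$. For $i\in S_j\setminus\{j-1,j\}$ we have $|G_i|\ge N/2$ and $|G_i\setminus\{j\}|\ge N/3$. Hence
$$|\hat\phi_i-\hat\phi_i^{-j}|=\frac{u_{ij}\,|\phi(x_i,z_j)-\hat\phi_i^{-j}|}{\sum_{k\in G_i}u_{ik}}\le\frac{2\kappa^2}N\Big(w(x_i,a_j)+\frac{3\kappa^2}N\sum_{k\in S_j}w(x_i,a_k)\Big).$$
With $A_k=|S_k|^{-1}\sum_{i\in S_k}w(x_i,a_k)$, this gives
$$n|F-F_j|\le|\hat\phi_j-\bar\phi_j|+|\hat\phi_{j-1}-\bar\phi_{j-1}|+2\kappa^2A_j+\frac{6\kappa^4}{|S_j|}\sum_{k\in S_j}A_k.$$
By Jensen's inequality, $\sum_j\big(|S_j|^{-1}\sum_{k\in S_j}A_k\big)^2\le\sum_kA_k^2$. Conditional independence of the contexts and (8) give
$$\mathbb E[A_k^2|\mathcal Z]\le\kappa^2\bar w(a_k)^2+\kappa B_2/|S_k|,$$
so $\mathbb EA_k^2\le\kappa^3B_1+2\kappa B_2\theta_n$. Together with (10), this proves the variance bound.

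**Step 3: the mean.** By (6), the difference of means is $\mathbb E[(\hat w_i-w(x_i,e_i))\Delta(x_i,z_i)]$. Let $\hat w_i'$ be $\hat w_i$ recomputed after redrawing $a_i$ independently from its law given $(x_i,e_i)$. Equation (7) with $\psi=\mathbb E[\Delta|x,e]$ gives
$$\mathbb E[\hat w_i'\Delta(x_i,z_i)]=\mathbb E[w(x_i,e_i)\Delta(x_i,z_i)].$$
The difference of means is therefore at most $\mathbb E|\hat w_i-\hat w_i'|\le2\mathbb E|\hat w_i-\hat w_i^{-i}|$ in absolute value. Here $\hat w_i^{-i}$ omits $i$, and an empty average is zero. Finally,
$$|\hat w_i-\hat w_i^{-i}|\le\frac{\kappa^2}{|G_i|}\big(w(x_i,a_i)+\hat w_i^{-i}\big).$$
By (8), the bracket has mean at most $2\kappa^3B_1$ given $\mathcal Z$. Apply (9). ∎

## Appendix D. Proof of the minimax upper bound

Set
$$m=\lfloor n/8\rfloor,\qquad U=4K/M,\qquad \ell=\lceil\log(2+\Lambda)/9\rceil.$$
Since $\Lambda\le KL/M$, the hypothesis gives $\ell\lesssim CL$. A constant estimator suffices if $n<8$ or if the sum in (4) exceeds one. We may therefore assume $m\ge1$ and $U\lesssim m$.

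**Step 1: estimating a reciprocal.** We adapt the Chebyshev construction of Wu and Yang (2019). Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$, and set
$$Q(\lambda)=\frac{1-T_\ell(1-2\lambda/\ell)}{2\ell\lambda},\qquad \psi(k)=\frac{1-Q^{(k+1)}(0)}{k+1}.$$
The polynomial $Q$ has degree $\ell-1$, and $Q(0)=1$ because $T_\ell'(1)=\ell^2$. For $N\sim\mathrm{Poi}(\lambda)$, summing the series gives $\lambda\mathbb E\psi(N)=1-\exp(-\lambda)Q(\lambda)$.

We have $\exp(-\lambda)|T_\ell(1-2\lambda/\ell)|\le1$ for all $\lambda\ge0$. This is immediate for $\lambda\le\ell$. For $t=\lambda/\ell>1$, the left side is at most $((4t-2)\exp(-t))^\ell\le(4\exp(-3/2))^\ell<1$. Thus
$$\lambda\,|1-\lambda\mathbb E\psi(N)|\le1/\ell.\tag{11}$$

The coefficients of $T_\ell(1-2t)$ alternate in sign, so their absolute values sum to $T_\ell(3)\le6^\ell$. Using $k!\le\ell^k$ for $k<\ell$, we get $|Q^{(k)}(0)|\le6^\ell/2$. Hence $|\psi|\le6^\ell$ everywhere, and $\psi(k)=1/(k+1)$ for $k\ge\ell$.

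Write $\nabla\psi(k)=\psi(k+1)-\psi(k)$. On $\{N\ge\ell\}$ we have $\psi(N)^2\le2N!/(N+2)!$ and $(\nabla\psi(N))^2\le6N!/(N+4)!$. Also,
$$\mathbb E[N!/(N+j)!]\le\lambda^{-j},\qquad\Pr(N<\ell)\le2^\ell\,\mathbb E2^{-N}=2^\ell\exp(-\lambda/2).$$
It follows that
$$\Phi(\lambda):=\lambda^2\mathbb E[\psi(N)^2]+\lambda^4\mathbb E[(\nabla\psi(N))^2]\lesssim1+\frac{72^\ell}{1+\lambda}.\tag{12}$$

**Step 2: the estimator.** Take disjoint folds $\mathcal D_0,\mathcal D_1,\mathcal D_2$ of size $m$, and a fold $\mathcal D_3$ of independent $\mathrm{Poi}(m)$ size. If too few samples remain, output $1/2$. This has probability at most $1/(16m)$, and we clip the final estimate to $[0,1]$. It therefore suffices to analyze the unclipped estimator with an untruncated $\mathcal D_3$.

Let $\bar\nu(a)=m^{-1}\sum_{i\in\mathcal D_0}\pi_b(a|x_i)$, and let $\hat\nu(a)$ be its projection onto $[1/(4K),4/K]$. Define
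$$A(x,e)=\frac1m\sum_{j\in\mathcal D_2}\frac{\pi_e(a_j|x)}{\hat\nu(a_j)}\mathbb I\{e_j=e\}.$$
Given $(x,e)$, retain each $k\in\mathcal D_3$ with $e_k=e$ independently with probability $\pi_b(a_k|x)/(U\hat\nu(a_k))\le1$. Let $N(x,e)$ be the number retained, and put $H(x,e)=(m/U)\psi(N(x,e))$. Using fresh coins for each $i$, the estimator is
$$\hat V=\frac1m\sum_{i\in\mathcal D_1}r_i\,A(x_i,e_i)\,H(x_i,e_i).$$

**Step 3: bias given $\mathcal D_0$.** We condition on $\mathcal D_0$ in this step and the next. Put $\rho(a)=\nu_b(a)/\hat\nu(a)\in[1/8,8]$. Abbreviate $P_b=p(e|x,\pi_b)$ and $P_e=p(e|x,\pi_e)$. Define $\tilde P_b$ and $\tilde P_e$ likewise, with $\rho(a)p(e|a)$ in place of $p(e|a)$. Then $\tilde P_b\asymp P_b$ and $\tilde P_e\asymp P_e$. Pairs $(x,e)$ with $P_e=0$ contribute nothing and are omitted.

For fixed $(x,e)$, the variables $A$ and $N$ are independent, and
$$\mathbb EA=\tilde P_e,\qquad\mathbb EA^2\le\tilde P_e^2+\frac{4K\tilde P_e}m,\qquad N\sim\mathrm{Poi}(\lambda),\quad\lambda=\frac{m\tilde P_b}U.$$
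Let $\tilde V=\mathbb E_x\sum_eq(x,e)P_b\tilde P_e/\tilde P_b$. Since $P_e\lesssim CU\lambda/m$, (11) and (12) give
$$|\mathbb E\hat V-\tilde V|\lesssim\frac{CUL}{m\ell},\qquad \Omega:=\mathbb E_x\sum_eP_e\Phi(\lambda)\lesssim1+72^\ell\frac{CUL}m.\tag{13}$$

**Step 4: variance given $\mathcal D_0$.** The law of total variance gives three terms.

(i) Given $\mathcal D_2$ and $\mathcal D_3$, the summands of $\hat V$ are i.i.d. Since $\mathbb EH^2\le\Phi(\lambda)/\tilde P_b^2$,
$$\mathbb E\,\mathbb V[\hat V|\mathcal D_2,\mathcal D_3]\lesssim\frac1m\mathbb E_x\sum_e\frac{P_e^2+KP_e/m}{P_b}\Phi(\lambda)\lesssim\frac{C\Omega}m+72^\ell\frac{CKL}{m^2}.$$

(ii) Let $\bar H=\mathbb E[H|\mathcal D_3]$. Then $\mathbb E[\hat V|\mathcal D_2,\mathcal D_3]$ is the average over $\mathcal D_2$ of
$$Y(a,e)=\hat\nu(a)^{-1}\,\mathbb E_x[\pi_e(a|x)P_b\,q\,\bar H].$$
By Cauchy–Schwarz, $Y(a,e)^2\le\nu_e(a)\hat\nu(a)^{-2}\mathbb E_x[\pi_e(a|x)P_b^2\bar H^2]$. Average over $\mathcal D_3$ and over $(a,e)\sim\nu_b(a)p(e|a)$, and use $\nu_b\nu_e/\hat\nu^2\lesssim C$. This gives $\mathbb EY^2\lesssim C\Omega$, so the second term is $\lesssim C\Omega/m$.

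(iii) The last term is the variance of $F=\mathbb E_x\sum_eP_b\,q\,\tilde P_e\bar H$. This is a function of the counts of the pairs $(a,e)$ in $\mathcal D_3$, which are independent Poisson variables with means $m\nu_b(a)p(e|a)$. The Poisson Poincaré inequality (Last and Penrose, 2017, Theorem 18.7) states that
$$\mathbb VF\le m\sum_{a,e}\nu_b(a)p(e|a)\,\mathbb E(\nabla_{a,e}F)^2,$$
where $\nabla_{a,e}F$ is the change from adding one point $(a,e)$. That point is retained with probability $\pi_b(a|x)/(U\hat\nu(a))$, and $mP_b\tilde P_e/U^2\asymp w(x,e)\lambda^2/m$. Hence
$$|\nabla_{a,e}F|\lesssim\frac1m\mathbb E_x\Big[\frac{\pi_b(a|x)}{\nu_b(a)}\,w(x,e)\,\lambda^2\,\mathbb E\big[|\nabla\psi(N)|\,\big|\,\mathcal D_3\big]\Big].$$
The ratio $\pi_b(a|x)/\nu_b(a)$ is a probability density relative to $p(x)$. Jensen's inequality gives
$$\mathbb VF\lesssim\frac1m\mathbb E_x\sum_eP_b\,w(x,e)^2\Phi(\lambda)\le\frac{C\Omega}m.$$

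**Step 5: the error from $\mathcal D_0$.** Put $\delta(a)=\bar\nu(a)/\nu_b(a)-1$. If $|\delta|\le1/2$, no projection occurs and $\rho=1/(1+\delta)$. Since $\rho$ is always bounded, we have $|\rho-1|\lesssim|\delta|$ and $|\rho-1+\delta|\lesssim\delta^2$.

The ratios $\rho_e=\tilde P_e/P_e$ and $\rho_b=\tilde P_b/P_b$ are the averages of $\rho(a)$ under the distributions $\alpha_e(a)=\pi_e(a|x)p(e|a)/P_e$ and $\alpha_b(a)=\pi_b(a|x)p(e|a)/P_b$. Moreover,
$$\frac{\rho_e}{\rho_b}-1=\rho_e-\rho_b+O\big((\rho_e-1)^2+(\rho_b-1)^2\big).$$
Multiply by $qP_e$, sum over $e$, average over $x$, and apply Jensen's inequality to the remainder. This gives
$$\tilde V-V=\sum_at(a)\delta(a)+O\Big(\sum_a\omega(a)\delta(a)^2\Big),\qquad\omega(a)=\mathbb E_x\sum_eP_e\big(\alpha_e(a)+\alpha_b(a)\big),$$
with nonrandom $|t(a)|\le\omega(a)$. Here $\sum_a\omega(a)=2$ and $\omega\le\nu_e+C\nu_b\le3C\nu_b$.

The linear term is a centered average of $m$ copies of $\sum_at(a)\pi_b(a|x)/\nu_b(a)$. This variable is bounded by $3C$ in absolute value and has absolute mean at most $2$. So the linear term has second moment at most $6C/m$.

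Each $\delta(a)$ is a centered average of $m$ variables in $[0,U]$ with mean one. Thus $\mathbb E\delta(a)^4\lesssim U^2/m^2+U^3/m^3\lesssim U^2/m^2$. We conclude that $\mathbb E(\tilde V-V)^2\lesssim C/m+U^2/m^2$.

**Step 6: conclusion.** Steps 3 to 5 give
$$\mathrm{MSE}\lesssim\frac Cn+\Big(\frac{CUL}{n\ell}\Big)^2+72^\ell\,\frac{CL(CU+K)}{n^2}+\frac{U^2}{n^2}.$$
The second term has the order of the last term in (4). It absorbs the fourth because $\ell\lesssim CL$.

The third term has order $72^\ell\Lambda^{-1}(CUL/n)^2$, and $72^\ell\le72\sqrt{2+\Lambda}$. If $\Lambda\ge1$, it is therefore also absorbed by the second. If $\Lambda<1$, then $\ell=1$ and $C<M$, so it is $\lesssim CKL/n^2$. ∎

## Appendix E. Proof of the minimax lower bound

We use the usual reduction to testing. Consider two priors, labeled $\pm$. Suppose that under each, outside an event of probability at most $\alpha$, the problem lies in the class and $\pm(V-1/2)\ge d$. Testing by the sign of $\hat V-1/2$ shows that the minimax risk $R$ satisfies
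$$2R/d^2+2\alpha\ge1-\mathrm{TV},\tag{14}$$
where TV is the total variation distance between the two laws of the data. It suffices to treat the three terms of (4) separately.

**Step 1: a family of problems.** Let $G=\lfloor K/(2M)\rfloor$ and $J=\lfloor(L-1)/2\rfloor$. Then $K/4\le GM\le K/2$ and $L/4\le J\le L/2$. Below, $g$, $t$ and $k$ range over $\{1,\dots,G\}$, $\{1,\dots,M\}$ and $\{1,\dots,J\}$.

Form $G$ disjoint groups of $M$ actions, and choose distinct actions $a_{gt}$ outside them. The contexts are the pairs $(g,t)$ and a symbol $\star$. At $(g,t)$, the policy $\pi_b$ is uniform on group $g$, and $\pi_e$ selects $a_{gt}$. At $\star$, both policies are uniform on the $K-GM$ ungrouped actions. The embeddings used are $0$ and the pairs $(k,s)$ with $s=\pm1$.

Fix $\lambda_0>0$. The parameters are $\lambda_{gk}\ge\lambda_0$, $\vartheta_{gk}\in[-1,1]$ and signs $s_{gtk}$. Put
$$Z_0=\frac{2nM}K,\quad Z_g=Z_0+2\sum_k\lambda_{gk},\quad Z_\star=\frac{2n(K-GM)}K,\quad Z=Z_\star+\sum_{g=1}^GZ_g,\quad h=\frac{C\lambda_0}{2Z_0}.$$
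We always arrange $Jh\le1$. The distributions are as follows.

- The contexts have probabilities $p(\star)=Z_\star/Z$ and $p(g,t)=Z_g/(MZ)$.
- An action in group $g$ produces each $(k,s)$ with probability $\lambda_{gk}/Z_g$.
- The action $a_{gt}$ produces each $(k,s_{gtk})$ with probability $h$.
- All remaining embedding probability goes to $0$.
- Rewards are binary, with $\mathbb E[2r-1\,|\,(g,t),(k,s)]=\vartheta_{gk}\,s\,s_{gtk}$. All other rewards are fair coins.

Then
$$V-\frac12=\frac h2\sum_g\frac{Z_g}Z\sum_k\vartheta_{gk}.\tag{15}$$
The problem belongs to $\mathcal P$ whenever
$$Z_g\le(1+1/128)Z_0\quad\text{for all }g.\tag{16}$$
Indeed, $h\le C\lambda_{gk}/Z_g$ and $1\le CZ_0/Z_g$ give the first condition in (3). The second follows from $K-GM\ge M$. Since $2n\le Z\le2n(1+1/128)$, we also have $\nu_b\in[1/(2K),2/K]$ and $\nu_e\le3/K$. Under (16), moreover, $GZ_0/Z\ge1/8$.

**Step 2: the term $C/n$.** Choose $\lambda_0$ so that $Jh=1/256$. Take $\lambda_{gk}=\lambda_0$, all signs positive, and $\vartheta_{gk}=\pm\delta$ with $\delta=\frac12\min\{1,\sqrt{C/n}\}$. Since $2J\lambda_0/Z_0=4Jh/C$, condition (16) holds.

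The two problems differ only in the rewards on an event of probability at most $4Jh/C$. Their $n$-sample Kullback–Leibler divergence is at most $n(4Jh/C)\,4\delta^2\le1/64$. By (15), $d\gtrsim\delta$. Pinsker's inequality and (14) give $R\gtrsim\min\{1,C/n\}$.

**Step 3: a total variation bound.** Let the signs be independent and uniform. Independently of them, let $(y_{gk},\xi_{gk})$ be i.i.d. copies of a pair $(y,\xi)\in[1,\bar y]\times\{\pm1\}$. For an integer $\ell\ge0$, suppose that
$$\mathbb E[\xi y^j]=0\qquad(0\le j<\ell).\tag{17}$$
Under prior $\pm$, set $\lambda_{gk}=\lambda_0y_{gk}$ and $\vartheta_{gk}=\pm\xi_{gk}/y_{gk}$.

Give the test $\mathrm{Poi}(Z)$ samples, and run the estimator on the first $n$. Since $Z\ge2n$, there are too few with probability at most $2/n$, which we add to $\alpha$. The counts of the possible observations are sufficient, and they are independent Poisson variables given the parameters.

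Counts with embedding $0$ have a law free of the parameters. The other counts split into independent blocks indexed by $(g,k)$. Dropping these indices, a block contains two kinds of points.

- *Reward points* have context $(g,t)$, embedding $(k,s)$ and $2r-1=v$. Their mean count is $\frac{\lambda_0}{2M}(y\pm\xi\,s\,v\,s_t)$, and their actions carry no information. Their total number is $N\sim\mathrm{Poi}(2\lambda_0y)$.
- *Sign points* have context $\star$, action $a_{gt}$ and embedding $(k,s_t)$. For each $t$, their number is Poisson with the fixed mean $\eta=2nh/K=C\lambda_0/(2M)$.

Reveal also a conditionally independent count $N'\sim\mathrm{Poi}(2\lambda_0(\bar y-y))$, which can only increase TV. Then $T=N+N'\sim\mathrm{Poi}(2\lambda_0\bar y)$. Up to a factor free of the parameters, the probability of a block outcome is
$$\mathbb I\{\text{the signs agree with the sign points}\}\,(\bar y-y)^{N'}\prod_{\text{reward points}}(y\pm\xi\,s\,v\,s_t).$$

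The two mixtures give the outcome equal probability in each of two cases.

- If $T\le\ell$, the difference between the two expressions is $\xi$ times a polynomial in $y$ of degree less than $\ell$. Its mean is zero by (17).
- If no $t$ has both kinds of points, flipping $s_t$ at every $t$ with a reward point exchanges the two expressions and preserves the prior.

Given the reward points and $N'$, the probability that some $t$ has both kinds is at most $N\min\{1,\eta\}$. Summing over blocks gives
$$\mathrm{TV}\le GJ\min\{1,\eta\}\,\mathbb E[T\,\mathbb I\{T>\ell\}].\tag{18}$$

Each remaining term of (4) has order $\epsilon^2$, where $\epsilon=A/n$ and $A\gtrsim1$ does not depend on $n$. The risk $R$ is nonincreasing in $n$. It therefore suffices to prove $R\gtrsim\epsilon^2$ when $\epsilon$ is below a small universal constant. In particular, we may assume $n\ge32$.

**Step 4: the term $CKL/n^2$.** Let $\epsilon=\sqrt{CKL}/n$. Take $y=\bar y=\xi=1$, $\ell=0$ and $\lambda_0=M/(2\sqrt{CKL})$. Then (18) is at most $GJC\lambda_0^2/M\le1/16$.

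Also $Jh\asymp\epsilon$, so $Jh\le1$ and (16) hold for small $\epsilon$. By (15), $d\gtrsim\epsilon$. Equation (14) gives $R\gtrsim\epsilon^2$.

**Step 5: a moment-matching prior.** For every $\ell\ge1$ there is a pair $(y,\xi)$ satisfying (17) with
$$\bar y=34\ell^2,\qquad\mathbb Ey=3/2,\qquad\mathbb E[\xi/y]\ge1/32.\tag{19}$$
We construct it by duality and a change of measure, following Wu and Yang (2016).

Let $\varphi(u)=1/(1+u)$ and $I=[1,1+32\ell^2]$. Suppose that a polynomial of degree at most $\ell$ has uniform distance less than $1/16$ from $\varphi$ on $I$. It is bounded by one, so Markov's inequality for polynomials bounds its derivative by $2\ell^2/|I|=1/16$. Then $1/4=\varphi(1)-\varphi(3)<1/8+1/8$, a contradiction.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $I$ of total variation one that annihilates these polynomials and has $\int\varphi\,d\sigma\le-1/16$. Define $\tau$ on $\{0\}\cup I$ by
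$$\int\chi\,d\tau=\frac12\int\frac{\chi(u)-\chi(0)}u\,d\sigma(u).$$
This measure has total variation at most one and annihilates the same polynomials. It also satisfies $\int u\,d|\tau|=1/2$ and $\int\varphi\,d\tau=-\frac12\int\varphi\,d\sigma\ge1/32$.

Draw $u$ from $|\tau|$ and let $\xi$ be the sign of $\tau$ there. With the remaining probability, take $u=0$ and a uniform sign. Then $y=1+u$ satisfies (17) and (19).

**Step 6: the logarithmic term.** Suppose first that $\Lambda<2^{21}$. If $C\le M$, then $(CKL/(nM))^2\le2\Lambda\,CKL/n^2$, and Step 4 suffices. If $C>M$, then $KL/M\le2\Lambda$, so the term is $\lesssim(C/n)^2$, and Step 2 suffices.

Now let $\Lambda\ge2^{21}$. Use the prior of Step 5 with
$$\ell=\lceil\log_2(8\Lambda)\rceil,\qquad\lambda_0=\frac1{600\ell},\qquad\epsilon=\frac{CKL}{nM\ell}.$$
Then $Z_0=2CL/(\epsilon\ell)$ and $Jh\asymp\epsilon$. The mean $\mu$ of $T$ is at most $\ell/8$, so
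$$\mathbb E[T\,\mathbb I\{T>\ell\}]=\mu\Pr(T\ge\ell)\le\mu^{\ell+1}/\ell!\le2^{-\ell}.$$
Since $GJ\min\{1,\eta\}\le\frac{KL}{4M}\cdot\frac{2C}{C+M}=\Lambda/2$, (18) gives $\mathrm{TV}\le1/16$.

Next we check (16). The variables $2\lambda_{gk}$ lie in $[0,\ell]$ and have mean at most $1/\ell$. Using $\exp(u)\le1+2u$ on $[0,1]$, the probability that (16) fails is at most
$$G\exp\Big(\frac{2J}{\ell^2}-\frac{Z_0}{128\ell}\Big)\le G\exp\Big(-\frac{CL}{128\epsilon\ell^2}\Big)\qquad(\epsilon\le1/128).$$
By hypothesis, $\ell^2\log(32G)\lesssim\log^3(KL/M)\lesssim CL$. This probability is therefore at most $1/32$ for small $\epsilon$.

Finally, $GJ\ge\Lambda/16\ge2^{17}$. By (19) and Chebyshev's inequality, $\sum_{g,k}\xi_{gk}/y_{gk}\ge GJ/64$ except with probability $2^{12}/(GJ)\le1/32$. When this bound and (16) both hold, (15) gives
$$\pm\Big(V-\frac12\Big)\ge\frac{hZ_0}{2Z}\Big(\frac{GJ}{64}-\frac{GJ}{128}\Big)\gtrsim Jh\asymp\epsilon.$$
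Applying (14) with $\alpha\le1/8$ gives $R\gtrsim\epsilon^2$. ∎

## Appendix F. Proof of the optimality of PMDR

**Part 1.** We have
$$W=\sum_e\frac{\sum_ap(e|a)^2}{\sum_ap(e|a)}\le L.$$
Also $W\ge1$, and (1) gives $\mathbb V[\hat V_{\rm MDR}]\le2(1+W)/n$. Propositions 4.2 and 4.5 prove the claim.

**Part 2.** Take a constant embedding and i.i.d. Bernoulli rewards with mean $1/2\pm1/(8\sqrt n)$. Pinsker's inequality and (14) give the term $1/n$.

For the other term, let $J=\lfloor(L-1)/2\rfloor$ and $Jh=\min\{1,\sqrt{KJ}/(4n)\}$. Draw independent uniform signs $s_{a,k}$. Action $a$ produces each $(k,s_{a,k})$ with probability $h$, and produces $0$ otherwise. Under prior $\pm$, the reward at $(x,(k,s))$ is $(1\pm s\,s_{a^*(x),k})/2$, and the reward at embedding $0$ is $1/2$. Then $V=1/2\pm Jh/2$. The formula in Part 1 gives $W\le(1-Jh)+2Jh\le2$.

Let $k_i$ be the first coordinate of $e_i$, with $k_i=0$ if $e_i=0$. The triples $(x_i,a_i,k_i)$ are independent of the signs and have the same law under both priors. Call $(i,j)$ a collision if $a^*(x_i)=a_j$ and $k_i=k_j\ne0$, allowing $i=j$.

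If there is no collision, flip every sign in the set $\{s_{a^*(x_i),k_i}:k_i\neq0\}$. This preserves all observed embeddings and exchanges the rewards under the two priors. Hence
$$\mathrm{TV}\le\Pr(\text{some collision})\le\frac{nJh}K+\frac{n^2Jh^2}K\le\frac14+\frac1{16}.$$
By (14), the risk is $\gtrsim(Jh)^2\asymp\min\{1,KL/n^2\}$.

**Part 3.** Use two embedding values with $r=e\in\{0,1\}$, and take
$$p(1|x,a)=\frac12\pm\delta\,\mathbb I\{a=a^*(x)\},\qquad\delta=\frac18\min\{1,\sqrt{K/n}\}.$$
Then $V=1/2\pm\delta$. Also $w(x,e)\le2$, so $W\le2$. The $n$-sample Kullback–Leibler divergence is at most $16n\delta^2/K\le1/4$. Pinsker's inequality and (14) give a risk $\gtrsim\delta^2$. ∎
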